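# Sharing Table Lookups across Queries in Secure Sampling for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kii, Ichikawa and Miura generate differentially private noise in two-party computation by adding a few hidden random table-lookups. We ask whether the lookups made for one query can also serve other queries. Without such sharing, every query needs $\log_2(1/\delta)$ random bits. We show that sharing breaks this barrier using linear operations only.

Consider a non-adaptive batch of $k$ integer-valued queries with $L^2$ sensitivity $\Delta$, where $\varepsilon\le1$ and $k$ exceeds a large fixed power of $\log(\Delta/\varepsilon\delta)$. We achieve $(\varepsilon,\delta)$-differential privacy with an explicit linear function of $\log_2(\Delta/\varepsilon)+O(\log\log(\Delta/\varepsilon\delta))$ fair coins per query. For any fixed $\eta>0$, the variance is at most $(1+\eta)\,2\Delta^2\ln(4/\delta)/\varepsilon^2$, essentially the classical Gaussian calibration. Against semi-honest parties, each coin costs one 1-out-of-2 oblivious transfer.

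For $k$ general counting queries, fixed $\varepsilon$, and $\exp(-k^{o(1)})\le\delta\le\varepsilon^2/(2k)$, this is $(1/2+o(1))\log_2k$ coins per query, which we prove optimal for all additive noise. We also show that linear samplers cannot lose the dependence on $\delta$ entirely: a histogram with $\mathrm{polylog}(1/\delta)$ bins needs $(1-o(1))\ln\ln\ln(1/\delta)$ table entries per bin. The results are asymptotic, and the constants are large.

## Keywords

secure sampling, differential privacy, table-lookup, amortization, erasure codes, lattices

## 1 Introduction

Organizations that analyze their data jointly can hide their inputs with secure multiparty computation (SMPC) and protect the published result with differential privacy (DP). The noise that provides DP must then be generated so that no participant learns it. On additive secret shares, linear operations require no interaction. It is therefore attractive to build the noise as a linear function of a few hidden random values.

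An analysis rarely publishes one number. A histogram, a set of marginals or a gradient has many coordinates, and each needs noise. The relevant cost is thus the cost per coordinate.

**Prior Works.** Drawing the noise by one random table-lookup requires a table with $1/\delta$ entries [13, 21]. Kii, Ichikawa and Miura [21] add $n$ lookups instead, which reduces the table to about $\delta^{-1/n}$ entries. The binomial mechanism [1, 9] is the extreme case of many lookups in the table $(0,1)$. All of these spend fresh lookups on each query. Any such method needs $\log_2(1/\delta)$ random bits per query, however the tables are designed (Proposition 5.1). The methods we know that use fewer bits rely on nonlinear operations.

**Our Aim.** We ask whether queries can share their lookups. Reusing a noise value is usually fatal, because an adversary can subtract one answer from another. We want to know how much sharing is safe, and what it costs in accuracy.

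**Our Approach.** We read the sum of $n$ lookups as a repetition code. A lookup fails to hide a change in the answer when it lands near the edge of its table, and the sum fails only when all of its lookups do. We treat these failures as erasures and substitute a code of rate close to one. The queries are placed on a finite plane. Each receives its own random value and the values of several lines through it. The resulting noise behaves as if it contained a narrow Gaussian. We use it at a small scale to supply the tails, and obtain the bulk of the noise from a second, cheap component.

**Our Contribution.** Let $\varepsilon\le1$ and $\Lambda=\ln(8\Delta/\varepsilon\delta)$. All results concern a batch of $k$ integer-valued queries that is fixed before any answer is released.

1. For $k\ge\Lambda^{121}$ and fixed $\eta>0$, we construct a linear sampler with $\log_2(\Delta/\varepsilon)+O_\eta(\log\Lambda)$ coins per query and variance at most $(1+\eta)\,2\Delta^2\ln(4/\delta)/\varepsilon^2$ (Theorem 6.3). For constant $\Delta/\varepsilon$, the cost falls from $\Omega(\log(1/\delta))$ to $O(\log\log(1/\delta))$.
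2. When $\delta$ is small enough, every additive sampler, linear or not, needs $\log_2(\Delta/\varepsilon)-O(1)$ coins per query for the standard sensitivity sets (Theorem 8.1). Our sampler also follows the Gaussian privacy curve for all failure probabilities down to $\delta$. For that stronger guarantee, again with $\delta$ small, the $\log\log(1/\delta)$ term is necessary too (Corollary 8.2).
3. Every linear sampler for a histogram with $\mathrm{polylog}(1/\delta)$ bins needs $(1-o(1))\ln\ln\ln(1/\delta)$ table entries per bin (Theorem 8.3). Nonlinear samplers need only $O(1)$ coins per bin when $k\ge\ln(1/\delta)$ and $\varepsilon=1$, so linearity has a provable price.

For a single $(\varepsilon,\delta)$ guarantee with constant $\Delta/\varepsilon$, we do not close the gap between items 1 and 3. We have not optimized the exponent 121, and we claim no speedup at practical parameters.

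**Structure of This Paper.** Section 2 discusses related works, Section 3 collects tools, and Section 4 states the problem. Section 5 analyzes two simple samplers, the second of which is a component of our sampler in Section 6. Section 7 gives the two-party protocol. Section 8 proves the lower bounds, and Section 9 concludes.

## 2 Related Works

**Table-lookup approach.** The closest work is [21], from which we take the model and the lookup protocol. Later lookup-based samplers [12, 23] approximate a prescribed distribution, with a separate evaluation for each noise value. Our noise is correlated across queries and is not required to be statistically close to any standard distribution.

**Binomial approach.** Sums of fair coins were proposed for secure sampling in [9] and analyzed for vectors in [1]. They appear in a recent SMPC specification [4] and in verifiable DP [2]. Eriguchi et al. [11] generate binomial shares without interaction from predistributed pseudorandom keys. Chen et al. [6] use Kashin's representation to spread an $L^2$-bounded vector before applying a binomial mechanism, as we do in Section 6.3. These works use separate coins for each noise coordinate.

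**Circuit approach.** Discrete Laplace and Gaussian noise can be computed by secure circuits [9, 14, 20]. Dwork et al. [9] generate many biased coins from two fair coins each, amortized, and Champion et al. [5] amortize the circuit size. Thus a low coin count was already possible with secure nonlinear gates. Our sampler needs no such gates after its coins are shared.

**Randomness-efficient mechanisms.** The mechanisms of [3, 15, 19] use very few secret random bits by coarsening the released answer. They are not of the form "answer plus independent noise," so Theorem 8.1 does not apply to them. Their output cannot be computed by local linear operations on shares of the answer.

## 3 Preliminary

We write $G$ for a standard Gaussian variable or vector, independent of everything else. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb H$ for entropy in nats. Throughout, $\Delta\ge1$, $0<\varepsilon\le1$, $0<\delta\le1/2$, and

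$$\sigma^2=\frac{2\Delta^2\ln(4/\delta)}{\varepsilon^2},\qquad \Lambda=\ln\frac{8\Delta}{\varepsilon\delta}.$$

### 3.1 Differential Privacy

The hockey-stick divergence and the Rényi divergence are

$$D_{e^\varepsilon}(X\|Y)=\sup_E\big(\Pr[X\in E]-e^\varepsilon\Pr[Y\in E]\big),\qquad \mathrm R_\alpha(X\|Y)=\frac1{\alpha-1}\ln\int p_X^\alpha\,p_Y^{1-\alpha}.$$

**Definition 3.1.** *Let $V=-V\subseteq\mathbb Z^k$. A random vector $Z\in\mathbb R^k$ is $(\varepsilon,\delta)$-private for $V$ if $D_{e^\varepsilon}(Z+v\|Z)\le\delta$ for all $v\in V$.*

If $f(x)-f(x')\in V$ for all neighboring datasets, then $f(x)+Z$ achieves $(\varepsilon,\delta)$-DP.

Let $V_{g,r}$ be the set of integer vectors with at most $r$ nonzero coordinates, each of absolute value at most $g$. Here $g\ge1$ and $1\le r\le k$ are integers, and the $L^2$ sensitivity is $\Delta=g\sqrt r$. Histograms correspond to $V_{1,1}$, and general counting queries to $V_{1,k}$.

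**Definition 3.2.** *The vector $Z$ has the Gaussian profile for $V$ if, for every $\delta'\in[\delta,1/2]$, it is $(\varepsilon',\delta')$-private for $V$ with $\varepsilon'=\Delta\sqrt{2\ln(4/\delta')}/\sigma$.*

This is the classical guarantee of the noise $\sigma G$ [10, Theorem A.1], with 4 in place of 1.25. The case $\delta'=\delta$ is $(\varepsilon,\delta)$-privacy.

**Fact 3.3.**

*(a) Applying the same randomized map to $X$ and $Y$ increases neither divergence. The divergence $\mathrm R_\alpha$ is additive over independent coordinates.*

*(b) If $\mathrm R_\alpha(X\|Y)\le\varepsilon-\ln(1/\delta)/(\alpha-1)$, then $D_{e^\varepsilon}(X\|Y)\le\delta$ [24, Proposition 3].*

*(c) Changing each of $X,Y$ by statistical distance at most $\delta_1$ increases $D_{e^\varepsilon}(X\|Y)$ by at most $(1+e^\varepsilon)\delta_1$.*

### 3.2 Lattices

The determinant of a lattice is its covolume in its own span, with $\det\{0\}=1$. Suppose that $\Gamma_0\subseteq\Gamma$ are lattices with $\Gamma_0=\Gamma\cap\operatorname{span}\Gamma_0$. If $\Pi$ is the orthogonal projection onto $\Gamma_0^\perp$, then $\Pi\Gamma$ is a lattice and

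$$\det\Gamma=\det\Gamma_0\cdot\det\Pi\Gamma. \tag{1}$$

**Theorem 3.4 (Reverse Minkowski theorem [25]).** *Let $\mathcal L\subset\mathbb R^n$ be a lattice all of whose sublattices have determinant at least 1. Then $\sum_{y\in\mathcal L}e^{-\pi t^2\|y\|^2}\le3/2$ for $t\ge10\log_2(4n)$.*

## 4 Problem Description

A *sampler* makes independent uniform lookups in fixed public tables $T_1,\dots,T_N$ and outputs a function $Z\in\mathbb R^k$ of the results. Its *size* is $S=\sum_i|T_i|$. The communication of the protocol in [21] is proportional to $S$.

The sampler is *linear* if $Z$ is an affine function of the values looked up. A *coin* is a lookup in the table $(0,1)$, so $N$ coins have size $2N$. Our construction uses only coins, and Figure 1 shows the functionality that we realize.

> **Parameters:** a query $f$ with values in $\mathbb Z^k$, a matrix $A\in\mathbb Z^{k\times N}$, and an integer $K\ge1$.
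>
> 1. Take Alice's data $x_A$ and Bob's data $x_B$.
> 2. Draw $X$ uniformly from $\{0,1\}^N$.
> 3. Give $y=Kf(x_A,x_B)+AX$ to both parties.

**Figure 1: The batch functionality $\mathcal F^{f,A,K}$.**

Each party computes $(y-\mathbb E[AX])/K=f+Z$ in the clear, where $Z=(AX-\mathbb E[AX])/K$. The factor $K$ sets the fixed-point precision. We have three goals:

- (G1) $Z$ is $(\varepsilon,\delta)$-private for all integer vectors of norm at most $\Delta$.
- (G2) The number $N/k$ of coins per query is small.
- (G3) Each coordinate of $Z$ has variance close to $\sigma^2$.

## 5 Two Simple Samplers for Many Queries

### 5.1 Method I: Separate Lookups

The obvious method gives each query its own lookups. The edge argument of [21] shows its limit.

**Proposition 5.1.** *Let the output $Z$ of a sampler be $(\varepsilon,\delta)$-private for $V_{1,1}$. If $Z_j$ depends only on the lookups in a set $I$, then $\prod_{i\in I}|T_i|\ge1/\delta$.*

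*Proof.* The largest value $z$ of $Z_j$ has probability at least $1/\prod_{i\in I}|T_i|$. The variable $Z_j+1$ equals $z+1$ with that probability, whereas $Z_j$ never does. □

Since $x\ge e\ln x$, separate lookups cost at least $e\ln(1/\delta)$ table entries, or $\log_2(1/\delta)$ coins, per query. To do better, the same lookups must affect many queries.

### 5.2 Method II: Sharing along Lines

Let $q\ge2$ and $s\ge1$ be powers of two, let $1\le t\le q$, and put $M=64q^3s$. Identify $q^2$ queries with the points of $\mathbb F_q^2$. Fix $t$ slopes and take the $tq$ lines with these slopes.

Give every point and every line $i$ an independent uniform value $U_i\in\{0,\dots,M-1\}$. Each is a linear function of $\log_2M$ coins. The *line noise* at a point $p$ is

$$F_p=U_p+\sum_{l\ni p}U_l .$$

It uses $(1+t/q)\log_2M$ coins per query, and

$$\operatorname{Var}F_p\le(t+1)M^2/12\le700\,q^7s^2. \tag{2}$$

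The incidence structure is that of orthogonal Latin square codes [17]. The use of a wide uniform variable to absorb a narrow Gaussian is familiar from lattice cryptography (e.g., [8]). The next theorem combines the two.

**Theorem 5.2.** *There is a randomized map $\Phi$ such that, for every $z\in\mathbb Z^{q^2}$, the statistical distance between $z+F$ and $\Phi(z+sG)$ is at most $2e^{-t}$.*

*Proof.* Put $\tau=2s\sqrt q$ and $w=5qs$. There are $n\le2q^2$ indices $i$. Take independent variables $U_i'$, uniform on $\{0,\dots,M-1\}$, and $W_i=\lfloor\tau G_i\rceil$, where $\lfloor x\rceil=\lfloor x+1/2\rfloor$. The variables $(U_i'+W_i)\bmod M$ are independent and uniform, so we may use them as the $U_i$.

Call $i$ *erased* if $U_i'\notin[w,M-1-w]$. This depends only on $U'$. Since $2wn/M\le20/64<1/e$, more than $t$ indices are erased with probability at most $(2wn/M)^{t+1}\le e^{-t}$.

Define $\tilde F$ like $F$, but omit the reduction modulo $M$ at the non-erased indices. Then $\tilde F=F$ unless some $|W_i|>w$. That event has probability at most

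$$2ne^{-w^2/(2\tau^2)}\le4q^2e^{-3q}\le e^{-t}.$$

Fix $U'$ with at most $t$ erasures, and let $E$ be the set of erased points. Each $p\in E$ lies on $t$ of our lines. Each of the at most $t-1$ other erased indices either lies on or equals at most one of them. Hence we can choose a non-erased line $l(p)$ through $p$ that contains no other erased point. These lines are distinct.

Call the non-erased points and the lines $l(p)$ *active*. Collecting their variables $W_i$ in a vector $W^*$, we have

$$\tilde F=J+BW^*,$$

where $J$ depends only on $U'$ and the inactive $W_i$. Column $p$ of $B$ is the unit vector $e_p$ for $p\notin E$, and the indicator of $l(p)$ for $p\in E$.

Write $B=I+B'$. The nonzero columns of $B'$ are indexed by $E$ and supported outside $E$. Thus $B'^2=0$, and $B^{-1}=I-B'$ is an integer matrix. These columns have squared norm $q-1$ and pairwise inner products at most 1, so $\|B'\|^2\le2q-2$. Therefore $\|B^{-1}\|\le2\sqrt q$, which gives $\tau^2BB^\top\succeq s^2I$.

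We now define $\Phi(y)$. Sample $U'$, and output 0 if there are more than $t$ erasures. Otherwise sample the inactive $W_i$. Add to $y$ an independent Gaussian vector with covariance $\tau^2BB^\top-s^2I$, call the result $y'$, and output $J+B\lfloor B^{-1}y'\rceil$.

If $y=z+sG$, then $B^{-1}y'$ is distributed as $B^{-1}z+\tau G$. Since $B^{-1}z$ is integral, the output is distributed as $z+J+BW^*=z+\tilde F$. Adding the two failure probabilities completes the proof. □

No Gaussian is ever sampled: it occurs only in the analysis. The failure probability is exponentially small in $t$, while the extra coins are only a $t/q$ fraction. Method II nevertheless fails (G3), because its variance exceeds $s^2$ by a polynomial in $q$.

## 6 Our Sampler

### 6.1 Overview of Our Method

We make the line noise so small that its variance is negligible, and add a *bulk noise* that carries almost all of the variance. By Theorem 5.2, we may analyze the bulk noise as if a narrow Gaussian had been added to it.

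The bulk noise then needs no tails of its own. For very small shifts, its privacy is governed by its Fisher information (cf. [7]), and few coins suffice to make the Fisher information nearly optimal. A public matrix spreads every change of the answers into many very small shifts.

### 6.2 The Bulk Noise

Put $a=9\log_2q$ and $L=2^a=q^9$. The bulk variable is

$$Y=L\cdot\mathrm{Bin}(a,1/2)+U+U',$$

where the three terms are independent and $U,U'$ are uniform on $\{0,\dots,L-1\}$. It is a linear function of $3a$ coins, and

$$\operatorname{Var}Y\le\nu^2:=(a+1)L^2/4 .$$

**Lemma 6.1.** *There is an absolute constant $C_0$ such that, for $\alpha\ge2$ and real $u$ with $\alpha|u|\le q^{-5}$,*

$$\mathrm R_\alpha\big(Y+q^5G+u\,\big\|\,Y+q^5G\big)\le\Big(1+\frac{C_0}a\Big)\frac{\alpha u^2}{2\nu^2}.$$

*Proof.* See Appendix A. □

For comparison, a Gaussian of variance $\nu^2$ has divergence exactly $\alpha u^2/(2\nu^2)$.

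### 6.3 Spreading the Shift

Let $4\le m\le Q$ be powers of four, and index $d=Q^2$ coordinates by $\mathbb F_Q^2$. For one slope, place the rows of a $Q\times Q$ Hadamard matrix, scaled by $Q^{-1/2}$, on each line of that slope. This gives an orthonormal basis of $\mathbb R^d$. Lines of different slopes meet in one point, so vectors from different bases have inner product $\pm1/Q$. This construction is due to Wocjan and Beth [26].

Let $H$ be the $d\times md$ matrix whose columns are the vectors of $m$ such bases, scaled by $m^{-1/2}$. Then $HH^\top=I$, and $\sqrt{mQ}\,H$ has entries in $\{0,\pm1\}$. The following is the truncation argument of Lyubarskii and Vershynin [22].

**Lemma 6.2.** *Let $\kappa=(1-2/m)^{-1}$. Every $v\in\mathbb R^d$ can be written as $Hu$ with $\|u\|\le\kappa\|v\|$ and $\|u\|_\infty\le\kappa\|v\|/\sqrt Q$.*

*Proof.* The vector $c=H^\top v$ satisfies $Hc=v$ and $\|c\|=\|v\|$. The set $E=\{i:|c_i|>\|v\|/\sqrt Q\}$ has at most $Q$ elements. By Gershgorin's theorem, the submatrix $H_E$ of these columns satisfies $\|H_E\|^2\le2/m$.

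Obtain $u_0$ from $c$ by setting the coordinates in $E$ to zero. The residual $v-Hu_0=H_EH_E^\top v$ has norm at most $(2/m)\|v\|$. Repeat with the residual and sum the geometric series. □

### 6.4 The Algorithm

Given $\eta\in(0,1]$, fix a power of four $m$ with $\kappa^2\le1+\eta/4$, and a sufficiently large constant $C_1=C_1(\eta)$.

> **Input:** $k,\Delta,\varepsilon,\delta,\eta$.
>
> 1. Let $q$ be the least power of two with $q\ge C_1\Lambda^2$. Put $Q=q^{30}$, $d=Q^2$ and $t=\lceil\ln(16\Delta^2d/\delta)\rceil$.
> 2. Put $\sigma_1=\sigma\sqrt{1+\eta/2}$. Let $h$ be the least power of two with $h\ge\sigma_1\sqrt{mQ}$. Put $s=q^5h$ and $K=\lfloor h\nu/\sigma_1\rfloor$.
> 3. Pad the queries with zeros and split them into blocks of $d$ coordinates.
> 4. Give each block the independent noise $hH\mathbf Y+\mathbf F$. Here $\mathbf Y$ consists of $md$ independent bulk variables, and $\mathbf F$ consists of $d/q^2$ independent line noises with parameters $q,t,s$.
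> 5. Discard the padding. Return $K$ and the matrix $A$ that maps the coins to this noise.

**Algorithm 1: Construction of the public parameters.**

Since $\sigma_1\ge1$, the number $h/\sqrt{mQ}$ is an integer. Hence $A$ is an integer matrix.

**Theorem 6.3.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. For all $k,\Delta\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, the mean-zero noise $Z$ given by Algorithm 1 satisfies:*

1. *$Z$ has the Gaussian profile for $\{v\in\mathbb Z^k:\|v\|\le\Delta\}$. In particular, it is $(\varepsilon,\delta)$-private for this set.*
2. *$\operatorname{Var}Z_j\le(1+\eta)\sigma^2$ for every $j$.*
3. *The number of coins is at most $k\big(\log_2(\Delta/\varepsilon)+C_\eta\ln\Lambda\big)+C_\eta\Lambda^{121}$.*

*Proof.* We have $t\le2\Lambda+60\ln q+1$. For large $C_1$ it follows that

$$t\le q,\qquad m\le Q,\qquad 2\Lambda(a+1)\le q^2,\qquad (1+C_0/a)\kappa^2\le1+\eta/2. \tag{3}$$

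Also $K\ge q$, so

$$\sigma_1\le h\nu/K\le(1+1/q)\sigma_1. \tag{4}$$

*Privacy.* Fix an integer vector $v$ with $\|v\|\le\Delta$, and fix $(\varepsilon',\delta')$ as in Definition 3.2. We must compare $Kv+AX$ with $AX$. Blocks on which $v$ vanishes are independent of the rest and have the same distribution in both cases, so we omit them. At most $\Delta^2$ blocks remain. Below, $H$ and $\Phi$ act blockwise.

The vector $Kv+hH\mathbf Y$ is integral. Condition on $\mathbf Y$ and apply Theorem 5.2 to each line noise. Up to statistical distance $2e^{-t}\Delta^2d\le\delta/8$, the output is $\Phi(Kv+hH\mathbf Y+sG)$. The same holds with 0 in place of $v$.

Apply Lemma 6.2 to each block of $Kv/h$. Using (4) and $\kappa\le2$, we obtain $u$ with

$$Hu=Kv/h,\qquad\|u\|\le\frac{\kappa\nu\Delta}{\sigma_1},\qquad\|u\|_\infty\le\frac{2\nu\Delta}{\sigma q^{15}} .$$

Because $HH^\top=I$, the vector $Kv+hH\mathbf Y+sG$ has the same distribution as $hH(u+\mathbf Y+q^5G)$. By Fact 3.3(a), it suffices to compare $u+\mathbf Y+q^5G$ with $\mathbf Y+q^5G$.

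Put $\alpha=1+2\ln(2/\delta')/\varepsilon'$. Since $\varepsilon'\le1$, we have $2\le\alpha\le2\ln(4/\delta')/\varepsilon'$. Hence $\alpha\Delta/\sigma\le\sqrt{2\ln(4/\delta')}\le\sqrt{2\Lambda}$, and (3) gives

$$\alpha\|u\|_\infty\le q^{-6}\sqrt{2\Lambda(a+1)}\le q^{-5}.$$

Lemma 6.1 therefore applies to every coordinate. The total Rényi divergence is at most

$$\Big(1+\frac{C_0}a\Big)\frac{\alpha\kappa^2\Delta^2}{2\sigma_1^2}\le\frac{\alpha\Delta^2}{2\sigma^2}\le\frac{\varepsilon'}2 .$$

By Fact 3.3(b), the hockey-stick divergence at $\varepsilon'$ is at most $\delta'/2$. By Fact 3.3(c), the approximation adds at most $(1+e)\delta/8\le\delta'/2$.

*Variance.* The rows of $H$ are unit vectors, and $\nu^2\ge q^{18}$. By (2) and (4),

$$\operatorname{Var}Z_j\le\frac{h^2\nu^2+700q^{17}h^2}{K^2}\le\Big(1+\frac1q\Big)^2\Big(1+\frac{700}q\Big)\sigma_1^2 .$$

This is at most $(1+\eta)\sigma^2$ for large $C_1$.

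*Coins.* There are fewer than $k+d$ coordinates, including the padding. Each accounts for $(1+t/q)\log_2M+3am$ coins. From $M=64q^8h$ we get

$$\log_2M=\log_2(\Delta/\varepsilon)+O_\eta(\ln\Lambda)=O_\eta(\Lambda).$$

Moreover $t/q=O_\eta(1/\Lambda)$, $3am=O_\eta(\ln\Lambda)$ and $d=O_\eta(\Lambda^{120})$. The claimed count follows. □

## 7 Our Secure Sampling Protocol

We apply the lookup protocol of [21] to the table $(0,1)$ and then apply $A$ locally. Shares lie in $\mathbb Z_\ell$, with $\ell$ large enough that $y$ is determined by its residue. As in [21], an ideal functionality $\mathcal F_{\rm SFE}$ supplies uniformly random additive shares of $f(x_A,x_B)$.

> 1. The parties obtain shares $[\![f]\!]_A,[\![f]\!]_B$ from $\mathcal F_{\rm SFE}$.
> 2. For $i=1,\dots,N$ in parallel, Alice draws a bit $\beta_i$ and a mask $\omega_i\in\mathbb Z_\ell$, and Bob draws a bit $c_i$. By oblivious transfer (OT), Bob receives entry $c_i$ of $(\beta_i-\omega_i,\ 1-\beta_i-\omega_i)$.
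> 3. The masks and the received values are shares of $X=\beta\oplus c$. Each party computes $[\![y]\!]=K[\![f]\!]+A[\![X]\!]$.
> 4. The parties exchange these shares and reconstruct $y$.

**Protocol 2: A protocol for $\mathcal F^{f,A,K}$.**

The only interaction needed to share the noise is one parallel batch of $N$ OTs. With the fast Hadamard transform, applying $A$ takes $O_\eta(\Lambda)$ ring operations per padded coordinate.

### 7.1 Security

**Theorem 7.1.** *In the $(\mathcal F_{\rm SFE},\mathcal F_{\rm OT})$-hybrid model, Protocol 2 realizes $\mathcal F^{f,A,K}$ with perfect security against one semi-honest party.*

*Proof.* Before Step 4, Alice's view beyond her input is $([\![f]\!]_A,\beta,\omega)$, and Bob's is $([\![f]\!]_B,c,X-\omega)$. Each triple is uniform and independent of $X$, and hence of $y$. The simulator samples the corrupt party's triple, computes that party's share of $y$, and sets the last message to $y$ minus this share. Since $X$ is uniform, the joint distribution of the view and the outputs is the real one. □

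## 8 Evaluation

Table 1 compares the sizes of the samplers. The rest of this section examines how far ours is from optimal.

**Table 1: Table entries per query.**

| Method | Operations after the lookups | Entries per query |
|---|---|---|
| One lookup [13] | none | at least $1/\delta$ |
| Sum of $n$ lookups [21] | linear | at least $n\delta^{-1/n}$ |
| Any separate lookups, including binomial [1, 9] | arbitrary | at least $e\ln(1/\delta)$ |
| Ours, for $k\ge\Lambda^{121}$ | linear | at most $2\log_2(\Delta/\varepsilon)+O_\eta(\log\Lambda)$ |

### 8.1 Comparison with All Additive Samplers

**Theorem 8.1.** *Let $\Delta=g\sqrt r$, and suppose that $\delta(1+r\ln(2g))\le\varepsilon^2$. Every finitely supported $Z$ that is $(\varepsilon,\delta)$-private for $V_{g,r}$ satisfies $\mathbb H(Z)\ge k(\ln(\Delta/\varepsilon)-24)$. Hence any sampler of $Z$ from coins needs at least $k(\log_2(\Delta/\varepsilon)-35)$ of them.*

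*Proof.* Let $W$ be independent of $Z$ and uniform on a set $\Omega$ with $\Omega-\Omega\subseteq V_{g,r}$ and $|\Omega|\le(2g)^r$. Let $P_w$ be the distribution of $Z+w$, and let $\bar P$ be that of $Z+W$. By convexity, both hockey-stick divergences between $P_w$ and $\bar P$ are at most $\delta$. Also $P_w/\bar P\le|\Omega|$.

The convex function $\psi(x)=x\ln x-x+1$ satisfies $\psi(x)\le(x-1)^2\le3\varepsilon^2$ on $[e^{-\varepsilon},e^\varepsilon]$. Since $\psi'(x)=\ln x$ and $\psi(0)=1$, we have on $[0,|\Omega|]$

$$\psi(x)\le3\varepsilon^2+(x-e^\varepsilon)_+\ln|\Omega|+(1-e^\varepsilon x)_+ .$$

Substitute $x=P_w/\bar P$, integrate against $\bar P$, and average over $w$. This bounds the mutual information between $W$ and $Z+W$:

$$\mathbb H(Z+W)-\mathbb H(Z)\le3\varepsilon^2+\delta(1+\ln|\Omega|)\le4\varepsilon^2 .$$

Adding further independent noise to $Z$ cannot increase this mutual information (the Kaimanovich–Vershik inequality [18]). So for independent variables $W_1,\dots,W_b$ of this kind,

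$$\mathbb H\Big(\sum_iW_i\Big)\le\mathbb H\Big(Z+\sum_iW_i\Big)\le\mathbb H(Z)+4b\varepsilon^2. \tag{5}$$

Partition the coordinates into at most $2k/r$ groups of size at most $r$. For each group $J$, take one variable uniform on $\{0,\dots,g-1\}^J$ and $n=\lceil r/\varepsilon^2\rceil$ variables uniform on $\{0,g\}^J$. Then $b\le6k/\varepsilon^2$.

The coordinates of $\sum_iW_i$ are independent. Every probability of $\mathrm{Bin}(n,1/2)$ is at most $n^{-1/2}$, so each coordinate has entropy at least $\ln g+\frac12\ln n\ge\ln(\Delta/\varepsilon)$. Now (5) gives the result. □

**Corollary 8.2.** *Let $\Delta=g\sqrt r$ and $k\ge\Lambda^{121}$. Consider all samplers from coins for $V_{g,r}$, linear or not.*

*(a) Suppose that $\Delta/\varepsilon\to\infty$, $\ln(1/\delta)=(\Delta/\varepsilon)^{o(1)}$ and $\delta(1+r\ln(2g))\le\varepsilon^2$. The minimum number of coins for $(\varepsilon,\delta)$-privacy is $(1+o(1))\,k\log_2(\Delta/\varepsilon)$.*

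*(b) Suppose that $\sigma\to\infty$ and $\delta\le\sigma^{-2}$. The minimum number of coins for the Gaussian profile is*
$$\Theta(k\log\sigma)=\Theta\big(k\log(\Delta/\varepsilon)+k\log\log(1/\delta)\big).$$

*For every fixed $\eta$, Algorithm 1 attains both bounds.*

*Proof.* Theorem 6.3 gives the upper bounds, because $\ln\Lambda=o(\ln(\Delta/\varepsilon))$ in (a) and $\Lambda=O(\sigma^2)$ in (b). The lower bound in (a) is Theorem 8.1.

For (b), apply Theorem 8.1 at the point $\delta'=\sigma^{-2}$ of the profile. Its hypothesis holds because $\delta'(1+r\ln(2g))\le2\Delta^2/\sigma^2\le\varepsilon'^2$. Finally, $\Delta/\varepsilon'=\sigma/\sqrt{2\ln(4\sigma^2)}$. □

Taking $g=1$, $r=k$ and fixed $\varepsilon$ in (a) gives the statement on counting queries in the abstract.

### 8.2 The Price of Linearity

For a histogram and $\varepsilon=1$, a nonlinear sampler needs only $O(k+\ln(1/\delta))$ coins. Indeed, a vector of $k$ discrete Laplace variables has $L^1$ norm $O(k+\ln(1/\delta))$ except with probability $\delta/8$. There are $2^{O(k+\ln(1/\delta))}$ integer vectors of such norm. Rounding their probabilities to $O(k+\ln(1/\delta))$ bits costs another $\delta/8$, and Fact 3.3(c) applies.

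Linear samplers cannot match this, even with arbitrary tables and arbitrarily large error.

**Theorem 8.3.** *Let $\delta<1/e$. If a linear sampler of size $S$ is $(1,\delta)$-private for $V_{1,1}$, then*

$$S\ge k\Big(\ln\ln\ln\frac1\delta-\ln\ln\big(101\log_2(4S)\big)-2\Big).$$

*In particular, if $k\le(\ln(1/\delta))^{O(1)}$ and $\delta\to0$, then $S\ge(1-o(1))\,k\ln\ln\ln(1/\delta)$.*

The proof studies the integer relations among the table entries. Privacy forces these relations to have a large determinant at each of many scales. Summing over the scales bounds their rank from below.

*Proof.* Let $X\in\{0,1\}^S$ indicate which table entries are selected. Up to a constant, $Z=AX$ for a real $k\times S$ matrix $A$. Put $\bar X=X-\mathbb EX$.

For $y\in\mathbb R^S$, the contribution of table $i$ to $\langle y,X\rangle$ lies in an interval of length at most $\sqrt2\|y^{(i)}\|$, where $y^{(i)}$ is the part of $y$ on that table. Hoeffding's inequality gives

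$$\Pr[\langle y,\bar X\rangle\ge b]\le e^{-b^2/\|y\|^2}\qquad(b\ge0). \tag{6}$$

Let $\Gamma=\mathbb Z^S\cap\ker A$. For $x>0$ define

$$\Psi(x)=\max_{\Gamma'\subseteq\Gamma}\big(x\operatorname{rank}\Gamma'-\ln\det\Gamma'\big),$$

where $\Gamma'$ ranges over sublattices. This function encodes the canonical filtration of $\Gamma$ [16]. The squared determinants are positive integers. Hence the maximum is attained, $\Psi$ is piecewise linear, and $0\le\Psi(x)\le Sx$.

Put $x_0=\ln(101\log_2(4S))$ and $x_1=\frac12\ln\ln(1/\delta)$. The claimed inequality is trivial unless $x_0<x_1$. Fix $x\in[x_0,x_1]$, put $\tau=e^x\ge202$, and let $\Gamma_x$ attain the maximum. Steps 1–3 prove that

$$\det\Gamma_x\ge(\tau/20)^k. \tag{7}$$

*Step 1: the remaining relations are sparse.* Maximality implies $\Gamma_x=\mathbb Z^S\cap\operatorname{span}\Gamma_x$. Let $\Pi$ be the orthogonal projection onto $\Gamma_x^\perp$, so that $A\Pi=A$.

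By (1) and maximality, every rank-$j$ sublattice of $\Pi\Gamma$ has determinant at least $\tau^j$. In particular, nonzero vectors of $\Pi\Gamma$ have norm at least $\tau$. Apply Theorem 3.4 to $\tau^{-1}\Pi\Gamma$. Since $100\pi/101^2<1/32$, we obtain

$$\sum_{0\ne y\in\Pi\Gamma}e^{-\|y\|^2/16}\le e^{-\tau^2/32}\sum_{0\ne y\in\Pi\Gamma}e^{-\|y\|^2/32}\le\tfrac12e^{-\tau^2/32}. \tag{8}$$

*Step 2: each shift has essentially one explanation modulo $\Gamma_x$.* Fix a coordinate $j$, and let $P$ be the distribution of $AX$. Define a measure $\mu$ on pairs $(X,X')$ as follows. Give $z$ the weight $\min\{P(z),\,e\cdot P(z+e_j)\}$. Then draw $X$ conditioned on $AX=z$, and draw a copy $X'$ conditioned on $AX'=z+e_j$.

By privacy, the total mass of $\mu$ lies in $[1-\delta,1]$. Its marginals are at most 1 and $e$ times the distribution of $X$, respectively. The vector $D=\Pi(X'-X)$ lies in $\Pi\mathbb Z^S$ and satisfies $AD=e_j$.

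Take two pairs according to $\mu\otimes\mu$. Then $D_1-D_2\in\Pi\Gamma$. If this difference is $y\ne0$, then

$$\langle y,\ \bar X_1'-\bar X_1-\bar X_2'+\bar X_2\rangle=\|y\|^2,$$

so one of the four signed terms is at least $\|y\|^2/4$. By (6) and (8), the event $D_1\ne D_2$ has mass at most $(2+2e)\cdot\frac12e^{-\tau^2/32}\le4e^{-\tau^2/32}$.

Since $\delta\le e^{-\tau^2}$, it follows that

$$\sum_u\mu(D=u)^2\ge(1-\delta)^2-4e^{-\tau^2/32}\ge1-\delta_2,\qquad\delta_2:=6e^{-\tau^2/32}.$$

Hence some vector $u_j$ satisfies $\mu(D=u_j)\ge1-\delta_2$.

*Step 3: this explanation is short.* Put $\gamma=\|u_j\|>0$ and $\zeta=\langle u_j,\bar X\rangle/\gamma$. On the event $D=u_j$, replacing $X$ by $X'$ increases $\zeta$ by exactly $\gamma$. The bounds on the marginals therefore give, for every real $b$,

$$\Pr[\zeta\ge b]\le e\cdot\Pr[\zeta\ge b+\gamma]+\delta_2 .$$

Iterate this $n=\lfloor\tau^2/64\rfloor$ times from $b=-1$. By (6),

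$$1-e^{-1}\le\Pr[\zeta\ge-1]\le e^n\Pr[\zeta\ge n\gamma-1]+e^n\delta_2 .$$

Here $e^n\delta_2<0.1$, so $\Pr[\zeta\ge n\gamma-1]\ge e^{-n-1}$. Using (6) again, we get $n\gamma-1\le\sqrt{n+1}$. Thus $\gamma\le2/\sqrt n\le20/\tau$.

The vectors $u_1,\dots,u_k$ are linearly independent because $Au_j=e_j$. Complete them to a basis of $\Gamma_x^\perp$ with projections of standard unit vectors, which have norm at most 1. This basis generates a full-rank sublattice of $\Pi\mathbb Z^S$. By (1) and Hadamard's inequality,

$$1/\det\Gamma_x=\det\Pi\mathbb Z^S\le(20/\tau)^k,$$

which is (7).

*Step 4: summing over the scales.* Wherever $\Psi$ is differentiable, $\Psi'(x)=\operatorname{rank}\Gamma_x$. By (7) and $\ln20<3$,

$$\Big(\frac{\Psi(x)}x\Big)'=\frac{\ln\det\Gamma_x}{x^2}\ge k\,\frac{x-3}{x^2}.$$

Integrating over $[x_0,x_1]$ and using $x_0>3$ gives $S\ge k(\ln(x_1/x_0)-1)$. This implies the first claim.

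For the second claim we may assume $S\le k\ln(1/\delta)$. The subtracted terms are then $o(\ln\ln\ln(1/\delta))$. □

## 9 Conclusion

Every noisy answer must depend on $\log_2(1/\delta)$ random bits, but a large non-adaptive batch of answers can share almost all of them. The sharing needs only local linear operations and retains essentially the variance of the classically calibrated Gaussian mechanism. In the ranges of Corollary 8.2, the resulting number of coins is optimal among all additive samplers.

Two questions remain. The first is whether a linear sampler for a histogram with a single $(1,\delta)$ guarantee needs $\log\log(1/\delta)$ coins per bin, or can approach the triple logarithm of Theorem 8.3. The second is whether better codes and a sharper analysis can bring the batch size and the constants into a practical range.

## A Proof of Lemma 6.1

*Proof.* Let $P$ be the probability mass function of $Y$, and put

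$$\mathcal H^2=\sum_x\Big(\sqrt{P(x+1)}-\sqrt{P(x)}\Big)^2 .$$

Put $\rho=q^5$. Let $p$ be the density of $\tilde Y=Y+\rho G$, and let $\mathcal I=\int p'^2/p$ be its Fisher information. All implied constants below are absolute.

*Step 1: bounding $\mathcal H$.* Write $b_j=\Pr[\mathrm{Bin}(a,1/2)=j]$. Since $U+U'$ has a triangular distribution,

$$P(Lj+i+L-1)=\frac{(L-i)b_j+ib_{j+1}}{L^2}\qquad(0\le i\le L).$$

Thus $P$ moves from $b_j/L$ to $b_{j+1}/L$ in equal increments $(b_{j+1}-b_j)/L^2$.

Cauchy–Schwarz, applied to $\int_x^yz^{-1/2}dz$, gives $4(\sqrt y-\sqrt x)^2\le(y-x)\ln(y/x)$ for $x,y>0$. The logarithms telescope along each segment. On the two end segments, we treat the step adjacent to the value zero separately. This gives

$$4L^2\mathcal H^2\le2^{1-a}(4+\ln L)+\sum_{j=1}^a(b_j-b_{j-1})\ln\frac{b_j}{b_{j-1}} .$$

Put $n=a+1$, $b_j'=\Pr[\mathrm{Bin}(n,1/2)=j]$ and $x_j=1-2j/n$. Then $b_j=b_j'(1+x_j)$ and $b_{j-1}=b_j'(1-x_j)$. The last sum is therefore $4\sum_{j=1}^ab_j'\,x_j\operatorname{artanh}x_j$.

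For these $j$ we have $1-x_j^2\ge2/n$, so the power series of $\operatorname{artanh}$ gives

$$x_j\operatorname{artanh}x_j\le x_j^2+x_j^4+nx_j^6 .$$

Under $b'$, the second, fourth and sixth moments of $x_j$ are at most $1/n$, $3/n^2$ and $15/n^3$. Hence $4L^2\mathcal H^2\le(4/n)(1+O(1/a))$, that is,

$$2\mathcal H\le\frac{1+O(1/a)}\nu . \tag{9}$$

*Step 2: bounding $\mathcal I$.* Differentiating the Gaussian mixture gives

$$p'/p=-\mathbb E[G\mid\tilde Y]/\rho,\qquad p''/p=\mathbb E[G^2-1\mid\tilde Y]/\rho^2 .$$

In particular, $\mathcal I\le\rho^{-2}$.

Let $\varphi=\sqrt p$. Then $\varphi''=\varphi\cdot\big(p''/(2p)-(p'/p)^2/4\big)$. Jensen's inequality gives $\|\varphi''\|_2\le(\sqrt2/2+\sqrt3/4)/\rho^2\le2/\rho^2$. By Taylor's formula with integral remainder,

$$\|\varphi(\cdot+1)-\varphi-\varphi'\|_2\le\tfrac12\|\varphi''\|_2 .$$

Hellinger distance does not increase under convolution, so $\|\varphi(\cdot+1)-\varphi\|_2\le\mathcal H$. Hence

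$$\sqrt{\mathcal I}=2\|\varphi'\|_2\le2\mathcal H+2/\rho^2. \tag{10}$$

*Step 3: bounding the divergence.* Put $\theta=u/\rho$, so that $\alpha|\theta|\le1$, and put $\mathcal E=e^{\theta G-\theta^2/2}$. The likelihood ratio is

$$\xi=p(\tilde Y-u)/p(\tilde Y)=\mathbb E[\mathcal E\mid\tilde Y].$$

We have $\mathbb E(\mathcal E-1-\theta G)^2=e^{\theta^2}-1-\theta^2\le\theta^4$. Conditional expectation is an $L^2$ contraction, so

$$\mathbb E(\xi-1)^2\le\big(|u|\sqrt{\mathcal I}+\theta^2\big)^2\le u^2\mathcal I+3|\theta|^3 .$$

For $\alpha\ge2$ and $x>0$, Taylor's theorem gives

$$x^\alpha\le1+\alpha(x-1)+\binom\alpha2(x-1)^2+\alpha^3\chi(x),\qquad\chi(x)=(x-1)_+^3\,x^\alpha .$$

The function $\chi$ is convex and nondecreasing. Since $\mathcal E\le e^{|\theta G|}$ and $(\alpha+3)|\theta|\le3$,

$$\mathbb E\chi(\xi)\le\mathbb E\chi(\mathcal E)\le|\theta|^3\,\mathbb E\big[|G|^3e^{3|G|}\big]=O(|\theta|^3).$$

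Using $\mathbb E\xi=1$, $\ln(1+x)\le x$ and $\alpha|u|\le1/\rho$, we obtain

$$\mathrm R_\alpha(\tilde Y+u\|\tilde Y)=\frac{\ln\mathbb E\xi^\alpha}{\alpha-1}\le\frac{\alpha u^2}2\,\mathcal I+O(\alpha^2|\theta|^3)\le\frac{\alpha u^2}2\big(\mathcal I+O(\rho^{-4})\big).$$

Finally, $\nu/\rho^2=\sqrt{a+1}/(2q)=O(1/a)$. Together with (9) and (10), this bounds the last factor by $(1+O(1/a))/\nu^2$. □
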